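# Informational Collapse in Nonlinear β-VAEs Is a Staircase That Isolates Generative Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear $\beta$-VAE that learns its decoder covariance loses all information about Gaussian generative factors as soon as $\beta>1$. Nonlinear $\beta$-VAEs are nevertheless used far beyond that value. We determine what the same objective retains when the data come from a real-analytic generator observed in noise of size $\sigma$. Encoders and decoder means are unrestricted, and the factors may be dependent. For every near-minimizer, latent–factor mutual information equals $r_\beta\log(1/\sigma)$ up to a bounded term. The integer $r_\beta$ descends a staircase whose steps lie at finitely many rational values of $\beta$, given by an explicit formula. For all additive generators, and for generic generators with any prescribed pattern of interactions, what survives on each step is a subset of the true factors. Each factor has its own threshold, below which it is encoded down to the noise level and above which the code holds only a bounded amount of information about it. We also show that the auxiliary penalty of the $\lambda\beta$-VAE restores $\frac12\log\lambda+O(1)$ nats per discarded factor, and that the Mutual Information Gap guaranteed by near-optimality can be non-monotonic in $\beta$.

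## 1 Introduction

The $\beta$-VAE (Higgins et al., 2017) seeks a latent code whose coordinates follow the generative factors of the data. It does so by giving weight $\beta>1$ to the Kullback–Leibler (KL) term of the evidence lower bound. In experiments, factors enter the code in succession as the bottleneck is relaxed (Burgess et al., 2018), and disentanglement scores are highest at intermediate $\beta$.

Vu, Wan and Wei (2026) trace the decline at large $\beta$ to *informational collapse*, the loss of mutual information between latents and factors. In a linear-Gaussian model with a learned full decoder covariance, they prove that alternating optimization collapses for every $\beta>1$. Their nonlinear models stay informative at much larger $\beta$, and they stress that their theorem does not cover such models. They also leave open how much information the reconstruction penalty of the $\lambda\beta$-VAE preserves. Three questions remain for nonlinear data. At which $\beta$ is information lost? Which information survives? What does $\lambda$ restore?

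We answer these questions for their objective, up to additive constants that are uniform in the noise level. The mechanism is a count of dimensions. A decoder that learns its covariance gains $\log(1/\sigma)$ for each *linear* direction of the data that it predicts down to the noise level. The encoder pays $\beta\log(1/\sigma)$ for each *intrinsic* degree of freedom that it transmits at that precision. For linear data the two counts agree, so the threshold is $1$. A factor that moves the data along a curve spanning $k$ dimensions is worth transmitting until $\beta=k$. We prove that no code beats this count, and that every code which nearly achieves it retains the same information.

**Summary of Contributions**

- **The Collapse Staircase:** We determine the optimal loss, the latent–factor information and the decoder covariance at every non-critical $\beta>1$, for all near-minimizers (Theorem 3.2).
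- **Isolation of True Factors:** For additive and for generic structured generators, we determine the information retained about every subset of the factors (Theorem 4.2). Neither independent factors nor a structured decoder is required.
- **Non-Monotonic Disentanglement:** For Lipschitz models we find the number of active latents and the worst-case Mutual Information Gap (Theorem 4.3).
- **Analysis of the $\lambda$-Penalty:** We give matching upper and lower bounds on the information that $\lambda$ restores (Section 4.3).

## 2 Related Work

**Thresholds for Collapse.** Linear VAEs have been solved in several settings (Lucas et al., 2019; Wang & Ziyin, 2022; Ichikawa & Hukushima, 2025). With a learned scalar variance, Wang and Ziyin find a threshold equal to a ratio of dimensions. Doutsas and Figliuzzi (2026) give local stability thresholds for affine decoders. Li (2026) describes successive collapses in nonlinear VAEs through local instabilities, as the decoder variance is varied. Dai and Wipf (2019) treat manifold data at $\beta=1$ with a scalar variance, and we borrow their device of counting logarithmically divergent terms. Our results are global, allow nonlinear data and a full covariance, and identify which factors are lost.

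**Disentanglement and Identifiability.** Unsupervised disentanglement requires assumptions (Locatello et al., 2019). Existing explanations for VAEs rest on diagonal posteriors and orthogonal decoder Jacobians (Rolínek et al., 2019; Reizinger et al., 2022; Allen, 2024). Sikka et al. (2019) find non-monotonic inference error in a tractable model. Lachapelle et al. (2023) and Brady et al. (2025) identify additive or weakly interacting factors by imposing matching structure on the decoder. Here the decoder is unstructured, and the selection is made by $\beta$ and the learned covariance. Our conclusion is also of a different kind, since we recover nested subsets of factors.

**Mathematical Tools.** The relation between rate and dimension is classical (Kawabata & Dembo, 1994). Our nested subspaces form a filtration in the sense of Harder and Narasimhan (1975), and Lemma B.2 adapts the standard argument that such filtrations have no first-order deformations. The greedy choice of eigenvectors in Appendix C follows the finiteness proof for Brascamp–Lieb inequalities (Bennett et al., 2008). We also use the transversal theorem of Rado (1942) and the cellular parametrizations of Binyamini and Novikov (2021).

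## 3 Nonlinear Framework

### 3.1 Generative Model

The factors $v$ have a bounded density on $K=[0,1]^s$ and need not be independent. Observations are

$$y=f(v)+\sigma\tilde z,\qquad \tilde z\sim\mathcal N(0,I_n),\qquad 0<\sigma\le1,\tag{1}$$

with $\tilde z$ independent of $v$. The generator $f$ is real-analytic on a connected neighborhood of $K$. Its Jacobian $J(v)\in\mathbb R^{n\times s}$ has rank $s$ at some point.

A *model* consists of an encoder and a decoder. The encoder is any Markov kernel $q(x|y)$ into $\mathbb R^m$, where $m\ge s$. The decoder is $p(y|x)=\mathcal N(g(x),\Sigma_z)$, with $g$ measurable and $\Sigma_z\succ0$ learned.

### 3.2 Variational Objectives

Write $\mathrm{KL}=\mathbb E\,D_{\rm KL}(q(\cdot|y)\,\|\,\mathcal N(0,I_m))$ and $R=\mathbb E[(y-g(x))(y-g(x))^\top]$. The $\lambda\beta$-VAE objective studied by Vu et al. (2026) is

$$\mathcal L=\mathbb E[-\log p(y|x)]+\beta\,\mathrm{KL}+\lambda\operatorname{Tr}R.\tag{2}$$

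The $\beta$-VAE is the case $\lambda=0$. We take $\beta>1$ and $0\le\lambda\le\sigma^{-2}$, and set

$$\tau=\max(1,\lambda)^{-1/2},\qquad a=\log(1/\tau),\qquad b=\log(1/\sigma).$$

Thus $0\le a\le b$, and $a=0$ for the $\beta$-VAE. Let $\mathcal L^*$ be the infimum of (2) over all models. The *excess loss* of a model is $\Delta=\mathcal L-\mathcal L^*$, and we consider only models of finite loss.

The positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $f$, $\beta$ and the bound on the density. They do not depend on $\sigma$, $\lambda$, $m$ or the model.

### 3.3 Informational Collapse

For a subspace $W\subseteq\mathbb R^n$ with orthogonal projector $P_W$, define

$$r(W)=\max_{v\in K}\dim\big(J(v)^\top W\big),\qquad G_\beta(W)=\dim W-\beta\,r(W).\tag{3}$$

By analyticity, the maximum is attained at almost every $v$. The number $r(W)$ is the dimension of the set $P_Wf(K)$, so it depends only on the noiseless data. The function $\beta\mapsto\max_WG_\beta(W)$ is convex and piecewise linear. We call $\beta>1$ *critical* if it is a corner of this function. Let $d_0$ be the dimension of $\{u:u^\top f\text{ is constant}\}$.

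**Lemma 3.1** (Retained Subspaces).

1. *There are at most $s$ critical values, and they are rational.*
2. *For non-critical $\beta$, the function $G_\beta$ has a unique maximizer $W_\beta$. It is constant between critical values and shrinks as $\beta$ grows.*
3. *We have $r(W_\beta)=0$ exactly when $\beta$ exceeds*
$$\beta^*=\max_{W:\,r(W)\ge1}\frac{\dim W-d_0}{r(W)}.$$
*Moreover $\beta^*=1$ if $f(K)$ lies in an $s$-dimensional affine subspace, and $\beta^*>1$ otherwise.*

*Proof.* See Appendix A.

**Theorem 3.2** (The Collapse Staircase). *Let $\beta>1$ be non-critical. Put $W=W_\beta$, $r=r(W)$, $\xi=P_Wf(v)$, and*

$$I^*=r\log\frac1\sigma+(s-r)\log\frac1\tau,\qquad \Sigma^*=\sigma^2P_W+\tau^2P_{W^\perp}.$$

1. *The optimal loss is $\mathcal L^*=\frac12\log\det\Sigma^*+\beta I^*+O(1)$. A model with a diagonal Gaussian encoder attains $\Delta=O(1)$.*
2. *For every model, both $I(x;v)$ and $\mathrm{KL}$ equal $I^*+O(1+\Delta)$.*
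3. *For every model,*
$$I(x;\xi)\ge r\log\frac1\sigma-C(1+\Delta),\qquad I(x;v\mid\xi)\le(s-r)\log\frac1\tau+C(1+\Delta).$$
4. *For every model, both $R$ and $\Sigma_z$ lie between $e^{-C(1+\Delta)}\Sigma^*$ and $e^{C(1+\Delta)}\Sigma^*$ in the Loewner order.*

*Proof.* See Appendices B and C.

At $\lambda=0$, every near-optimal code reproduces $\xi$ down to the noise level and holds a bounded amount of information about everything else. By part 1, this also applies to near-minimizers within the usual class of diagonal Gaussian encoders. For linear $f$ there are no critical values and $I(x;v)$ is bounded for all $\beta>1$, which matches the threshold of Vu et al. (2026). For every data manifold that is not flat, $I(x;v)$ diverges as $\sigma\to0$ at each non-critical $\beta\in(1,\beta^*)$.

Restricted decoder covariances obey the same law.

**Proposition 3.3** (Diagonal and Scalar Covariances). *Restrict $\Sigma_z$ to diagonal matrices and $W$ to coordinate subspaces, or restrict $\Sigma_z$ to multiples of $I_n$ and $W$ to $\{0,\mathbb R^n\}$. Define $\mathcal L^*$, $W_\beta$ and the critical values accordingly. Then Theorem 3.2 holds, with part 4 asserted for $\Sigma_z$ only. In the scalar case the only threshold is $n/s$.*

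*Proof.* See Appendix C.5.

## 4 Disentanglement and the Role of $\lambda$

### 4.1 Collapse Factor by Factor

We now show when $\xi$ consists of true factors. Write $[s]=\{1,\dots,s\}$, and define

$$E_j=\operatorname{span}\{\partial_jf(v):v\in K\},\qquad F_S=\Big(\sum_{j\notin S}E_j\Big)^{\perp}\quad(S\subseteq[s]).$$

Thus $u\in F_S$ exactly when $u^\top f(v)$ depends only on $v_S$. We call $f$ *free* if, for every subspace $W$,

$$r(W)=\max\{\operatorname{rank}[P_We_1,\dots,P_We_s]:e_j\in E_j\}.\tag{4}$$

The inequality $\le$ always holds. Freeness says that no rank is lost through coincidences between the columns of the Jacobian.

**Lemma 4.1** (Free Generators).

1. *Every additive generator $f(v)=\sum_jf_j(v_j)$ is free.*
2. *Fix vectors $\Gamma_1,\dots,\Gamma_L\in\mathbb R^n$, nonempty sets $A_1,\dots,A_L\subseteq[s]$, and a degree bound of at least $2n^2+1$. For Lebesgue-almost all polynomials $\phi_l$ within that bound, $f(v)=\sum_l\Gamma_l\,\phi_l(v_{A_l})$ is free and $E_j=\operatorname{span}\{\Gamma_l:j\in A_l\}$.*

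*Proof.* See Appendix D.1.

**Theorem 4.2** (One Threshold per Factor). *Let $f$ be free. There are rational numbers $\beta_1,\dots,\beta_s\ge1$, depending only on $f$, with the following properties. For non-critical $\beta>1$, the set $S=\{j:\beta_j>\beta\}$ is the unique maximizer of*

$$\dim F_S-\beta|S|.\tag{5}$$

*We have $W_\beta=F_S$ and $r(W_\beta)=|S|$. For every model and every $A\subseteq[s]$,*

$$I(x;v_A)=|A\cap S|\log\frac1\sigma+|A\setminus S|\log\frac1\tau+O(1+\Delta).\tag{6}$$

*Proof.* See Appendix D.2.

A near-optimal $\beta$-VAE therefore cannot resolve a mixture of factors while discarding its ingredients. As $\beta$ increases, it discards whole factors, in an order that depends on neither their joint law nor the architecture.

For an additive generator with linearly independent spaces $E_j$, (5) gives $\beta_j=\dim E_j$. In part 2 of Lemma 4.1 with linearly independent $\Gamma_l$, the set $S$ maximizes $\#\{l:A_l\subseteq S\}-\beta|S|$. The last factors to collapse then form the densest part of the interaction hypergraph.

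### 4.2 Active Latents and the Mutual Information Gap

In this subsection $\lambda=0$ and $m\ge2$. Call a model *$M$-regular* if it satisfies three conditions:

- Its encoder is $x=\mu(y)+w$, with independent noise $w\sim\mathcal N(0,\operatorname{diag}(\omega_i^2))$ and $\omega_1\le\dots\le\omega_m$.
- The maps $\mu$ and $g$ are $M$-Lipschitz.
- Its excess loss satisfies $\Delta\le M$.

Let $\bar v_j$ be $v_j$ rounded to one of $\lceil1/\sigma\rceil$ equal bins. The Mutual Information Gap (MIG) of Chen et al. (2018) is

$$\mathrm{MIG}=\frac1s\sum_{j=1}^s\frac{I(x_{i(j)};\bar v_j)-I(x_{i'(j)};\bar v_j)}{H(\bar v_j)},$$

where $i(j)$ and $i'(j)$ index the most and second most informative latents for $\bar v_j$.

**Theorem 4.3** (Active Latents and Guaranteed MIG). *Let $\beta>1$ be non-critical and $r=r(W_\beta)$.*

1. *For small $\sigma$, every $M$-regular model has $\omega_i\asymp\sigma$ for $i\le r$ and $\omega_i\asymp1$ for $i>r$. The implied constants may depend on $M$ and $m$.*
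2. *Suppose that $f$ is free and that $v_S\mapsto P_{W_\beta}f(v)$ has a Lipschitz inverse. For all sufficiently large $M$,*
$$\lim_{\sigma\to0}\ \inf_{M\text{-regular models}}\mathrm{MIG}=\begin{cases}1/s&\text{if }|S|=1,\\0&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix E.

The value $0$ has two different causes. When several factors survive, they can be mixed among the active latents at bounded cost. When none survives, there is too little information to measure. In between, the objective forces one latent to carry one true factor.

### 4.3 Effect of the $\lambda$-Penalty

For $1\le\lambda\le\sigma^{-2}$, equation (6) gives

$$I(x;v_j)=\tfrac12\log\lambda+O(1+\Delta)\qquad(j\notin S).$$

A large $\lambda$ thus guarantees informativeness about every factor. It does not move the thresholds $\beta_j$. Its price is selectivity: the information gap between a retained and a discarded factor is $b-a+O(1+\Delta)$, and $b-a$ reaches zero at $\lambda=\sigma^{-2}$.

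Theorem 3.2 also gives diagnostics that need no factor labels. For near-minimizers, the KL term measures $I(x;v)$ up to a constant. The eigenvectors of $\Sigma_z$ with small eigenvalues locate $W_\beta$ up to an angle $O(\sigma/\tau)$.

## 5 Worked Examples

Throughout this section $\lambda=0$ and $\Delta$ is bounded.

**Additive Factors.** Let $f(v)=\Gamma\,(v_1,v_1^2,v_1^3,v_1^4,v_2,v_2^2,v_3)^\top$ for any injective matrix $\Gamma$. Then $(\beta_1,\beta_2,\beta_3)=(4,2,1)$, and the limits as $\sigma\to0$ are as follows.

| Range of $\beta$ | Retained factors | $I(x;v)/\log(1/\sigma)$ | Guaranteed MIG |
|---|---|---|---|
| $(1,2)$ | $v_1,v_2$ | 2 | 0 |
| $(2,4)$ | $v_1$ | 1 | 1/3 |
| $(4,\infty)$ | none | 0 | 0 |

**Interacting Factors.** Let $f$ be an injective linear mixture of six generic features of $(v_1,v_2)$ and two generic features of $(v_2,v_3)$. By (5), $v_3$ collapses at $\beta=2$, and $v_1$ and $v_2$ collapse together at $\beta=3$.

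**A Translated Image.** Let $f(v)$ list $\cos(2\pi k\cdot v)$ and $\sin(2\pi k\cdot v)$ for all nonzero $k\in\{-N,\dots,N\}^2$, up to sign. Translations of $v$ act linearly on $\mathbb R^n$ and preserve $r$. By uniqueness $W_\beta$ is invariant, so it is a sum of frequency planes. Collinear frequencies give $G_\beta\le2N-\beta$, while all frequencies together give $4N(N+1)-2\beta$. There is therefore a single threshold, $\beta^*=2N(N+1)$, which equals $144$ for $N=8$.

**Failure Without Collapse.** Let $v$ be uniform, $t=v_1+v_2$ and $f(v)=(t,t^2,t^3,v_1-v_2)$. This generator is additive in the coordinates $(t,v_1-v_2)$, so for $1<\beta<3$ the code retains $t$ alone. Then $I(x;v)\to\infty$, while $I(x;v_j)\le I(t;v_j)+I(x;v\mid t)$ stays bounded and MIG tends to zero. Hence freeness cannot be dropped from Theorem 4.2, and disentanglement can fail while the code remains highly informative.

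## 6 Conclusion

With a learned decoder covariance, $\beta$ is an exchange rate between the linear dimensions that a code explains and the intrinsic dimensions that it transmits. Collapse at $\beta=1$ is the flat case. Curved data collapse in steps, and for free generators each step removes whole factors.

The results have limits. They concern near-global minimizers and say nothing about whether training finds them. We do not evaluate the bounded terms, so a discarded factor may keep a constant amount of information, and the constants may deteriorate near critical values. We do not prove alignment of individual latents when several factors survive. Bernoulli decoders, unbounded factors and non-analytic generators are not covered.

## A Proof of Lemma 3.1

The function $\max_WG_\beta(W)$ is a maximum of finitely many affine functions of $\beta$, with integer intercepts and slopes in $\{-s,\dots,0\}$. This proves part 1.

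Given $W$ and $W'$, choose $v$ attaining the maximum in (3) for $W$, $W'$, $W+W'$ and $W\cap W'$. Since $J^\top(W\cap W')\subseteq J^\top W\cap J^\top W'$, we have $r(W+W')+r(W\cap W')\le r(W)+r(W')$. Hence

$$G_\beta(W+W')+G_\beta(W\cap W')\ge G_\beta(W)+G_\beta(W').\tag{7}$$

In particular, a sum of two maximizers is a maximizer. Between critical values all maximizers have the same dimension, so the maximizer is unique. If $\beta<\beta'$ have maximizers $W$ and $W'$, then (7) gives

$$G_\beta(W+W')-G_\beta(W)\ge G_\beta(W')-G_\beta(W\cap W')\ge G_{\beta'}(W')-G_{\beta'}(W\cap W')\ge0.$$

Thus $W'\subseteq W$, with equality when no critical value lies between $\beta$ and $\beta'$. This proves part 2.

The best value of $G_\beta$ among subspaces with $r=0$ is $d_0$, which gives the formula for $\beta^*$. The affine hull of $f(K)$ has dimension $n-d_0\ge s$, and taking $W=\mathbb R^n$ gives $\beta^*\ge(n-d_0)/s$. If $n-d_0=s$, then $J(v)^\top$ has a kernel of dimension $d_0$ for almost every $v$. In that case $r(W)\ge\dim W-d_0$ for all $W$, so $\beta^*=1$. $\square$

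## B Two Uniform Estimates

For $U\in\mathbb R^{n\times k}$ with $1\le k\le s$, define

$$D(U)=\max_{|B|=k}\ \max_{v\in K}\big|\det\big(U^\top J_B(v)\big)\big|,$$

where $J_B$ consists of the columns of $J$ indexed by $B\subseteq[s]$. The function $D$ is continuous.

### B.1 Entropy of Projections

**Lemma B.1.** *If $D(U)>0$, there is a set $B$ with $|B|=k$ such that*

$$h(U^\top f(v))\ge h(U^\top f(v)\mid v_{B^c})\ge\log D(U)-C.\tag{8}$$

*If, for each $i$, the $i$-th coordinate of $U^\top f(v)$ can be estimated from a random variable $x$ with root-mean-square error at most $\delta_i$, then*

$$I(x;U^\top f(v))\ge\log D(U)+\sum_{i=1}^k\log\frac1{\delta_i}-C.\tag{9}$$

*The constant does not depend on $U$.*

*Proof.* Choose $B$ attaining $D(U)$, and set $\varphi=\det(U^\top J_B)$. The map $\Psi(v)=(U^\top f(v),v_{B^c})$ has Jacobian determinant $\pm\varphi$, which is nonzero almost everywhere.

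The fibers of $\Psi|_K$, as $U$ and the base point vary, form a definable family in the o-minimal structure $\mathbb R_{\rm an}$. The members of such a family have a uniformly bounded number of connected components (van den Dries & Miller, 1996). Each fiber therefore contains at most $N_0=N_0(f)$ points with $\varphi\ne0$. The change-of-variables formula gives

$$h(\Psi(v))=h(v)+\mathbb E\log|\varphi(v)|-H(v\mid\Psi(v))\ge\mathbb E\log|\varphi(v)|-C,$$

because $h(v)\ge-C$ and $H(v\mid\Psi(v))\le\log N_0$. Also $h(v_{B^c})\le0$. To prove (8), it remains to show that $\mathbb E\log|\varphi|\ge\log\max_K|\varphi|-C$.

By the Cauchy–Binet formula, $\varphi$ lies in the finite-dimensional space spanned by the minors of $J$. We may assume that it lies on the unit sphere of this space for the norm $\max_K|\cdot|$. Fix $\varphi_0$ on that sphere and $v_0\in K$. By analyticity, some directional derivative of $\varphi_0$ of some order $\ell\ge0$ is nonzero at $v_0$. The same derivative is bounded away from zero on a ball around $v_0$, for all $\varphi$ near $\varphi_0$.

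If $\ell=0$, then $|\varphi|$ is bounded below on the ball. If $\ell\ge1$, we use the sublevel estimate: $|\psi^{(\ell)}|\ge1$ on an interval implies $|\{|\psi|\le t\}|\le C_\ell t^{1/\ell}$ there (see Carbery et al., 1999). Apply it along parallel lines in the ball. By compactness of the sphere and of $K$, we get $|\{v\in K:|\varphi(v)|\le t\}|\le Ct^c$ for $0<t\le1$, uniformly on the sphere. Since the density is bounded, $\mathbb E\log|\varphi|\ge-C$.

Finally, (9) follows from (8) and the maximum-entropy bound $h(U^\top f(v)\mid x)\le\sum_i\frac12\log(2\pi e\delta_i^2)$. $\square$

### B.2 Rigidity of the Retained Subspace

Let $W=W_\beta$, $d=\dim W$ and $r=r(W)$. If $d<n$ then $r<s$, since otherwise $G_\beta(\mathbb R^n)>G_\beta(W)$.

**Lemma B.2.** *Suppose $0<d<n$. For every $d$-dimensional subspace $\widehat W$ there is a matrix $U\in\mathbb R^{n\times s}$, with columns of norm at most $1$ and with its first $r+1$ columns in $\widehat W$, such that*

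$$D(U)\ge c\,\|P_{\widehat W}-P_W\|.$$

*Proof.* We first prove a claim. For every nonzero linear map $\Theta:W\to W^\perp$ there are $v\in K$ and $u_0\in W$ such that $A=J(v)^\top$ is surjective, $\dim AW=r$, and

$$Au_0=0,\qquad A\Theta u_0\notin AW.\tag{10}$$

Let $W^-=\ker\Theta$ and $W^+=W+\Theta W$. Choose $v$ attaining the maximum in (3) for $W^-$, $W$, $W^+$ and $\mathbb R^n$. Suppose that no $u_0$ satisfies (10). Then $Au\mapsto A\Theta u+AW$ is a well-defined surjection from $AW$ onto $AW^+/AW$, and it vanishes on $AW^-$. Hence $r(W^+)-r\le r-r(W^-)$. Since $\dim W^++\dim W^-=2d$, we get $G_\beta(W^+)+G_\beta(W^-)\ge2G_\beta(W)$. As $W^\pm\ne W$, this contradicts uniqueness of the maximizer and proves the claim.

Now suppose that the lemma fails. Then there are subspaces $W_i\ne W$ for which the largest admissible $D(U)$ is $o(\|P_{W_i}-P_W\|)$. Pass to a subsequence with $W_i\to W_\infty$.

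If $W_\infty\ne W$, uniqueness gives $r(W_\infty)\ge r+1$. At a generic $v$, choose $r+1$ unit vectors of $W_\infty$ and $s-r-1$ further unit vectors whose images under $J(v)^\top$ form a basis. Projecting the first $r+1$ vectors onto $W_i$ gives admissible matrices with $D$ bounded away from zero. This is a contradiction.

If $W_\infty=W$, write $W_i=\{u+\theta_i\Theta_iu:u\in W\}$, with $\Theta_i:W\to W^\perp$ of norm $1$ and $0<\theta_i\to0$. Then $\|P_{W_i}-P_W\|\le\theta_i$. We may assume $\Theta_i\to\Theta$. Take $v$ and $u_0$ as in (10). Choose $u_1,\dots,u_r\in W$ and $u_{r+1},\dots,u_{s-1}\in\mathbb R^n$ so that $A\Theta u_0,Au_1,\dots,Au_{s-1}$ is a basis. Scale every $u_k$ to have norm $\frac12$.

Let $U_i$ have columns $u_k+\theta_i\Theta_iu_k$ for $0\le k\le r$, followed by $u_k$ for $k>r$. It is admissible for large $i$. Since $Au_0=0$,

$$\theta_i^{-1}\det(AU_i)\to\det[A\Theta u_0,Au_1,\dots,Au_{s-1}]\ne0.$$

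This is again a contradiction. $\square$

## C Proof of Theorem 3.2

Keep $d=\dim W$, and put

$$\Lambda=\tfrac12\log\det\Sigma^*+\beta I^*=(\beta s-n)a-G_\beta(W)(b-a).$$

### C.1 A Near-Optimal Model

We use the cellular parametrization theorem of Binyamini and Novikov (2021). It states that a subset of $(0,1)^n$ definable in an o-minimal structure is a finite union of images of definable $C^1$ maps with bounded derivatives and the following form. The domain of each map is a product of $n$ factors, each equal to $(0,1)$ or $\{0\}$. The $i$-th coordinate of the map depends only on the first $i$ variables and is strictly increasing in the $i$-th.

Apply this to a rescaled translate of $f(K)$, in orthonormal coordinates whose first $d$ axes span $W$. Each map is injective, so its domain has at most $\dim f(K)=s$ interval factors. Its first $d$ coordinates are an injective function of the first $d$ variables, so at most $\dim P_Wf(K)=r$ of those variables range over intervals. Delete the singleton factors, append dummy variables, and extend by continuity. We obtain Lipschitz maps $\chi_1,\dots,\chi_N:[0,1]^s\to f(K)$ that cover $f(K)$, with each $P_W\chi_\alpha$ depending only on the first $r$ variables.

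Define $g$ as follows. Ignore $x_{s+1},\dots,x_m$ and clip $x_2,\dots,x_s$ to $[0,1]$. For $x_1\in[2\alpha,2\alpha+1]$, set $g(x)=\chi_\alpha(x_1-2\alpha,x_2,\dots,x_s)$. Interpolate linearly in $x_1$ between these intervals, and extend constantly in $x_1$ beyond them. Then $g$ is Lipschitz, and $P_Wg$ depends only on $x_1,\dots,x_r$. When $r=0$, it is constant because $P_Wf$ is.

Let $\mu(y)$ be the lexicographically first minimizer of $\|y-g(\cdot)\|$ on $[2,2N+1]\times[0,1]^{s-1}\times\{0\}^{m-s}$. This map is measurable and bounded, and $\|y-g(\mu(y))\|\le\sigma\|\tilde z\|$. Take

$$x=\mu(y)+w,\qquad w\sim\mathcal N\big(0,\operatorname{diag}(\sigma^2I_r,\tau^2I_{s-r},I_{m-s})\big),\qquad\Sigma_z=\Sigma^*.$$

Then $\operatorname{Tr}(P_WR)\le C\sigma^2$, $\operatorname{Tr}R\le C\tau^2$ and $\mathrm{KL}\le I^*+C$. Since $\lambda\tau^2\le1$, this model has $\mathcal L\le\Lambda+C$. Therefore

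$$\mathcal L^*\le\Lambda+C.\tag{11}$$

### C.2 Eigenvalues of the Residual

Consider any model of finite loss. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $R$, with eigenvalues $e^{-2t_k}$ ordered so that $t_1\ge\dots\ge t_n$. Since $v\to y\to x$ is a Markov chain,

$$\mathrm{KL}\ge I(x;y)=I(x;v)+I(x;y\mid v).\tag{12}$$

Given $v$, the variables $u_k^\top y$ are independent Gaussians of variance $\sigma^2$. Applying the maximum-entropy bound to those with $t_k>b$ gives

$$I(x;y\mid v)\ge\sum_k(t_k-b)_+.\tag{13}$$

In particular $R\succ0$. Let $\kappa_i$ be the eigenvalues of $\Sigma_z^{-1}R$. The reconstruction term equals $\frac n2\log2\pi+\frac12\log\det R+\frac12\sum_i(\kappa_i-\log\kappa_i)$. As $\kappa-\log\kappa\ge|\log\kappa|$,

$$\mathcal L\ge\sum_k\big(-t_k+\lambda e^{-2t_k}\big)+\beta\,\mathrm{KL}+\tfrac12\sum_i|\log\kappa_i|.\tag{14}$$

**Choosing eigenvectors.** For an orthonormal frame $o=(o_1,\dots,o_n)$, let $O_k=\operatorname{span}(o_1,\dots,o_k)$ and $T(o)=\{k:r(O_k)>r(O_{k-1})\}$. At a generic $v$, the vectors $J(v)^\top o_k$ with $k\in T(o)$ form a basis of $\mathbb R^s$. Hence $D((o_k)_{k\in T(o)})>0$. With the same index set, $D$ stays bounded below on a neighborhood of $o$. Finitely many such neighborhoods cover the compact set of frames. Thus there is a frame $o$, with $T=T(o)$, such that

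$$D((u_k)_{k\in T})\ge c,\qquad|T\cap[k]|=r(O_k)\quad(0\le k\le n).$$

We can estimate $u_k^\top f(v)$ by $u_k^\top g(x)$ with error at most $e^{-t_k}+\sigma$, or by $0$ with error at most $C$. Lemma B.1 gives

$$I(x;v)\ge\sum_{k\in T}\min\{(t_k)_+,b\}-C.\tag{15}$$

**Clipping.** Let $\bar t_k$ be $t_k$ clipped to $[a,b]$, and let $\epsilon_k=\mathbf 1\{k\in T\}$. For each $k$,

$$-t_k+\lambda e^{-2t_k}+\beta\epsilon_k\min\{(t_k)_+,b\}+\beta(t_k-b)_+\ \ge\ (\beta\epsilon_k-1)\bar t_k+c|t_k-\bar t_k|-C.\tag{16}$$

This is immediate for $a\le t_k\le b$. For $t_k>b$ it holds with $c=\beta-1$, and for $t_k<a=0$ it holds with $c=1$. In the remaining case $a>0$ and $t_k=a-\zeta$ with $\zeta>0$. Then $\lambda e^{-2t_k}=e^{2\zeta}$, and (16) follows from $e^{2\zeta}-\beta\zeta\ge-C$.

**Summing over scales.** The function $G_\beta$ takes finitely many values and has a unique maximizer. So there is $\eta>0$ with $G_\beta(W')\le G_\beta(W)-\eta$ for all $W'\ne W$. Let $k(t)=\#\{k:\bar t_k>t\}$, and let $\nu$ be the measure of $\{t\in(a,b):k(t)\ne d\}$. Then

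$$\sum_k(\beta\epsilon_k-1)\bar t_k=(\beta s-n)a-\int_a^bG_\beta(O_{k(t)})\,dt\ \ge\ \Lambda+\eta\nu.\tag{17}$$

Put $t_k^*=b$ for $k\le d$ and $t_k^*=a$ for $k>d$. Every $t$ strictly between $\bar t_k$ and $t_k^*$ has $k(t)\ne d$, so $|\bar t_k-t_k^*|\le\nu$. Combining (12)–(17) yields

$$\mathcal L\ge\Lambda-C+c\sum_k|t_k-t_k^*|+\tfrac12\sum_i|\log\kappa_i|.$$

Together with Appendix C.1, this proves part 1. It also shows that

$$\sum_k|t_k-t_k^*|+\sum_i|\log\kappa_i|\le C(1+\Delta).\tag{18}$$

By (14), $\beta\,\mathrm{KL}\le\mathcal L+\sum_kt_k$. With (11) and (18), this gives

$$I(x;v)\le\mathrm{KL}\le I^*+C(1+\Delta).\tag{19}$$

### C.3 Eigenvectors of the Residual

Write $\lesssim$ for an inequality up to a factor $e^{C(1+\Delta)}$, and say that two matrices are *comparable* if each is $\lesssim$ the other in the Loewner order. Let $\widehat W=\operatorname{span}(u_1,\dots,u_d)$ and $\theta=\|P_{\widehat W}-P_W\|$. By (18), both $R$ and $\Sigma_z$ are comparable to $\sigma^2P_{\widehat W}+\tau^2P_{\widehat W^\perp}$.

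Suppose $\theta>0$, so that $0<d<n$, and take $U$ from Lemma B.2. The estimate $U^\top g(x)$ of $U^\top f(v)$ has error $\lesssim\sigma$ in its first $r+1$ coordinates and $\lesssim\tau$ in the others. By (9),

$$I(x;v)\ge\log\theta+(r+1)b+(s-r-1)a-C(1+\Delta)=I^*+\log\frac{\theta\tau}\sigma-C(1+\Delta).$$

Comparison with (19) gives $\theta\tau\lesssim\sigma$, which also holds if $\theta=0$.

For every $u$, the quantities $\sigma\|u\|+\tau\|P_{\widehat W^\perp}u\|$ and $\sigma\|u\|+\tau\|P_{W^\perp}u\|$ differ by at most $\theta\tau\|u\|\lesssim\sigma\|u\|$. Since $\sigma\le\tau$, it follows that $\sigma^2P_{\widehat W}+\tau^2P_{\widehat W^\perp}$ is comparable to $\Sigma^*$. This proves part 4.

### C.4 Retained Information

Fix a matrix $U$ with $s$ columns and $D(U)>0$ whose first $r$ columns lie in $W$. Part 4 and (9) give $I(x;v)\ge I^*-C(1+\Delta)$. With (19), this proves part 2.

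Using only the first $r$ columns gives $I(x;\xi)\ge rb-C(1+\Delta)$, a bound that is trivial when $r=0$. Since $I(x;v\mid\xi)=I(x;v)-I(x;\xi)$, part 3 follows. $\square$

### C.5 Proof of Proposition 3.3

Both families of subspaces are closed under sums and intersections, so parts 1 and 2 of Lemma 3.1 hold for them. The model of Appendix C.1 has an admissible covariance.

For the lower bound, replace $R$ by $\bar R$, which is its diagonal part in the first case and $(\operatorname{Tr}R/n)I_n$ in the second. The loss is unchanged. Since $R\preceq n\bar R$, inequalities (13) and (15) change only by constants. Take the $u_k$ to be the coordinate vectors in a suitable order. There are finitely many such frames, so we may take $o=(u_1,\dots,u_n)$.

Each $O_{k(t)}$ in (17) then belongs to the family, so (18) and (19) follow as before. If $\widehat W\ne W$, then $O_{k(t)}\ne W$ for all $t$. In that case (17) holds with $\nu=b-a$, and hence $b-a\le C(1+\Delta)$. So $\theta\tau\lesssim\sigma$ in either case, and $\bar R$ and $\Sigma_z$ are comparable to $\Sigma^*$. Appendix C.4 needs only an upper bound on $R$ and is unchanged. $\square$

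## D Proofs for Free Generators

### D.1 Proof of Lemma 4.1

Each minor of $[P_We_1,\dots,P_We_s]$ is multilinear in the columns that it uses. If it is nonzero for some $e_j\in E_j$, it is nonzero for some $e_j$ taken from spanning sets of the $E_j$. For an additive generator we may therefore take $e_j=f_j'(v_j)$. These vectors are the columns of $J(v)$ at a single point $v$, which proves part 1.

For part 2, let $\zeta=(\zeta_{lj})_{l\le L,\,j\in A_l}\in\mathbb R^N$, where $N=\sum_l|A_l|$. Let $\mathcal J(\zeta)$ be the matrix whose $j$-th column is $\sum_{l:\,j\in A_l}\zeta_{lj}\Gamma_l$. For $P\in\mathbb R^{n\times n}$, put $\rho(P)=\max_\zeta\operatorname{rank}P\mathcal J(\zeta)$. The right side of (4) is at most $\rho(P_W)$.

Let $k=n^2+1$, and consider the semialgebraic set

$$Z=\{(P,\zeta^1,\dots,\zeta^k):\operatorname{rank}P\mathcal J(\zeta^i)<\rho(P)\text{ for all }i\}.$$

Its fiber over each $P$ is a product of $k$ proper algebraic subsets of $\mathbb R^N$. Hence $\dim Z\le n^2+k(N-1)<kN$, and the projection of $Z$ to $\mathbb R^{kN}$ is a null set.

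Fix points $v^1,\dots,v^k\in K$ that differ pairwise in every coordinate. Set $\zeta^i_{lj}=\partial_j\phi_l(v^i_{A_l})$, so that $J(v^i)=\mathcal J(\zeta^i)$. Polynomials of degree at most $2k-1$ can have arbitrary gradients at $k$ distinct points. The linear map from coefficients to $(\zeta^1,\dots,\zeta^k)$ is therefore onto, and almost all coefficients avoid the projection of $Z$. For these, $r(W)\ge\rho(P_W)$ for every $W$, which proves (4).

Finally, for almost all coefficients, the $k\ge n$ vectors $\partial_jf(v^i)$ span $\operatorname{span}\{\Gamma_l:j\in A_l\}$. $\square$

### D.2 Proof of Theorem 4.2

**The retained subspace.** Rado's theorem states that, for subspaces $L_1,\dots,L_s$, the largest rank of a family $e_j\in L_j$ is $\min_S(|S|+\dim\sum_{j\notin S}L_j)$. Apply it to $L_j=P_WE_j$ with $W=W_\beta$. The orthogonal complement of $\sum_{j\notin S}L_j$ in $W$ is $W\cap F_S$. By freeness, there is thus a set $S$ with

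$$r(W)=|S|+k,\qquad k=\dim W-\dim(W\cap F_S)\ge0.$$

Since $\beta>1$ and $r(F_S)\le|S|$,

$$G_\beta(W)=\dim(W\cap F_S)-\beta|S|-(\beta-1)k\ \le\ \dim F_S-\beta|S|\ \le\ G_\beta(F_S).$$

Uniqueness forces $W=F_S$ and $r(W)=|S|$.

Every set $S'$ satisfies $\dim F_{S'}-\beta|S'|\le G_\beta(F_{S'})\le G_\beta(W)$, so $S$ maximizes (5). Any maximizer $S'$ has $F_{S'}=W$ and $|S'|=r(W)$. It must then be exactly the set of factors on which $P_Wf$ depends. Hence $S$ is unique, and by Lemma 3.1 it shrinks as $\beta$ grows. Let $\beta_j$ be the critical value at which $j$ leaves $S$, or $1$ if $j$ never belongs to $S$.

**Single factors.** Fix $j$. If $j\in S$, put $(B,P,\delta)=(S,P_W,\sigma)$. Otherwise put $(B,P,\delta)=([s],I_n,\tau)$. In both cases $Pf$ depends only on $v_B$ and has generic rank $|B|$.

Let $\tilde y=Pg(x)+\delta z'$, with $z'\sim\mathcal N(0,I_n)$ independent of everything else. By part 4 of Theorem 3.2, $\mathbb E\|\tilde y-Pf(v)\|^2\lesssim\delta^2$. Lemma B.1 then gives

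$$I(\tilde y;v_B)\ge|B|\log(1/\delta)-C(1+\Delta).$$

Let $Q$ be the cell of a grid of mesh $\delta$ that contains $v_{B\setminus\{j\}}$. Then $H(Q)\le(|B|-1)\log(1/\delta)+C$. The pair $(v_j,Q)$ determines $Pf(v)$ to within $C\delta$, so $h(\tilde y\mid v_j,Q)\le n\log\delta+C(1+\Delta)$. Also $h(\tilde y\mid v_B)\ge h(\delta z')\ge n\log\delta$. The chain rule and data processing give

$$I(\tilde y;v_B)\le I(x;v_j)+H(Q)+I(\tilde y;v_B\mid v_j,Q)\le I(x;v_j)+(|B|-1)\log(1/\delta)+C(1+\Delta).$$

Therefore $I(x;v_j)\ge\log(1/\delta)-C(1+\Delta)$.

**Subsets.** Every marginal of $v$ has entropy in $[-C,0]$. For disjoint $A$ and $A'$ this gives $I(v_A;v_{A'})\le C$, and hence

$$I(x;v_{A\cup A'})\ge I(x;v_A)+I(x;v_{A'})-C.$$

Summing the single-factor bounds gives the lower bound in (6). For the upper bound, use $I(x;v_A)\le I(x;v)-I(x;v_{A^c})+C$, part 2 of Theorem 3.2, and the lower bound for $A^c$. $\square$

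## E Proof of Theorem 4.3

In this appendix, constants may also depend on $M$ and $m$.

### E.1 Active Latents

Suppose $r\ge1$, and put $\rho=\min(\omega_r,1)$. We show that $\rho\le C\sigma$, and may assume $\rho\ge\sigma$. Let $x'=x+\sigma w'$ with independent $w'\sim\mathcal N(0,I_m)$. By Theorem 3.2 and the Lipschitz bound on $g$, the estimate $P_Wg(x')$ of $P_Wf(v)$ has error at most $C\sigma$.

Let $Q$ be the cell of a grid of mesh $\rho$ that contains $v$. Fix $U$ with $r$ columns in $W$ and $D(U)>0$. Take $B$ from (8), and let $Q_B$ be the cell containing $v_B$. Then

$$h(U^\top f(v)\mid Q)\ge h(U^\top f(v)\mid v_{B^c})-H(Q_B)\ge r\log\rho-C.$$

Hence $I(x';v\mid Q)\ge r\log(\rho/\sigma)-C$.

On the other hand, $\mu$ is Lipschitz, so $\operatorname{Var}(\mu_i(y)\mid Q)\le C\rho^2$. The Gaussian channel bound gives

$$I(x';v\mid Q)\le\sum_{i=1}^m\frac12\log\Big(1+\frac{C\rho^2}{\omega_i^2+\sigma^2}\Big)\le(r-1)\log\frac\rho\sigma+C,$$

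because $\omega_i\ge\rho$ for $i\ge r$. Thus $\rho\le C\sigma$, and so $\omega_r\le C\sigma$ for small $\sigma$.

Now let $r\ge0$ be arbitrary. Write $\mathrm{KL}=\sum_i\mathrm{KL}_i$, where

$$\mathrm{KL}_i=\tfrac12(\mathbb E\mu_i(y)^2+\omega_i^2-1)-\log\omega_i\ge0.$$

The first $r$ terms are each at least $b-C$, and the sum is at most $rb+C$. Therefore

$$\mathrm{KL}_i\le b+C\quad(i\le r),\qquad\mathrm{KL}_i\le C\quad(i>r).\tag{20}$$

These bounds give $\omega_i\ge c\sigma$ for $i\le r$ and $\omega_i\asymp1$ for $i>r$, which proves part 1.

### E.2 The Mutual Information Gap

The density is bounded, so $H(\bar v_j)=b+O(1)$. By (6), each factor outside $S$ contributes $O(1/b)$ to MIG in any regular model.

**Existence of regular models.** Extend the inverse of $v_S\mapsto P_Wf(v)$ to a Lipschitz map $\psi:W\to[0,1]^S$. Let $\Omega$ be an invertible $r\times r$ matrix with no zero entry. Give the first $r$ latents mean $\Omega\psi(P_Wy)$ and standard deviation $\sigma$, and draw the others from the prior. Decode by clipping $\Omega^{-1}x_{1:r}$ to $[0,1]^S$ and applying $P_Wf$. Take $\Sigma_z=\Sigma^*$. As in Appendix C.1, $\Delta=O(1)$, so this model is $M$-regular for large $M$. For $S=\emptyset$ the model has a constant decoder, and part 2 follows in that case.

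**The case $|S|\ge2$.** Use the model just constructed. Fix $i\le r$, $j\in S$ and $k\in S\setminus\{j\}$, and write $v_{-k}$ for the factors other than $v_k$. Since $\Omega$ has no zero entry, $v_k$ can be estimated from $(x_i,v_{-k})$ with error at most $C\sigma$. Hence $I(x_i;v\mid v_j)\ge I(x_i;v_k\mid v_{-k})\ge b-C$. Also $I(x_i;v)\le\mathrm{KL}_i\le b+C$. Subtracting gives $I(x_i;v_j)\le C$. The remaining latents are independent of $v$, so $0\le\mathrm{MIG}\le C/b$.

**The case $S=\{j\}$.** Consider any regular model. Given $\bar v_j$ and $v_{-j}$, the vector $f(v)$ is known to within $C\sigma$. Therefore

$$I(x;v_j\mid\bar v_j)\le I(v_{-j};v_j)+I(y;v_j\mid\bar v_j,v_{-j})\le C.$$

With (6), this gives $I(x;\bar v_j)\ge b-C$. The latents are conditionally independent given $y$, so

$$I(x;\bar v_j)\le I(x_1;\bar v_j)+\sum_{i\ge2}\mathrm{KL}_i.$$

By (20), $I(x_1;\bar v_j)\ge b-C$, while $I(x_i;\bar v_j)\le\mathrm{KL}_i\le C$ for $i\ge2$. Hence $\mathrm{MIG}=1/s+O(1/b)$, uniformly over regular models. $\square$
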